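\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\fl}{flat}

\title{The Exact Risk of Nemytskii Reconstruction Networks at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nemytskii neural operators (NNOs) reconstruct images by alternating pointwise
nonlinear maps in space and in frequency. Experiments indicate that both
nonlinearities matter, but do not say what either contributes or how accurate
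a network with $L$ blocks can be. We determine the smallest mean-squared error
of an equivariant $L$-block network for every $L$, in the limit of large
stationary images observed through Fourier samples with noise, unknown gains
and interference. The answer is a recursion for two functions of frequency.
The lower bound allows separate weights at every frequency, and a single NNO
attains it to any accuracy without being given the sampling mask. We also
obtain the exact optimum when either nonlinearity is removed. This separates
NNOs from unrolled networks with convolutional or Fourier neural operator
priors. In one example, every such network of bounded complexity has relative
error above $0.99$, while four Nemytskii blocks reach $10^{-9}$. The proof
shows that the nonlinear part of a feature created in either domain is
asymptotically Gaussian in the other.
\end{abstract}

\section{Introduction}
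\label{sec:intro}

An unrolled network~\cite{gregor,monga} reconstructs an image by passing it
back and forth between a model of the measurements and a learned prior. In
accelerated MRI~\cite{istanet,modl}, the first acts on Fourier coefficients and
the second usually acts on neighboring pixels. A Fourier neural operator
(FNO)~\cite{fno} adds learned linear maps in frequency. The Nemytskii neural
operator (NNO) of Xu, Tang and Li~\cite{xtl}, like the adaptive
FNO~\cite{afno}, makes the maps in frequency nonlinear as well.

Xu, Tang and Li prove that implementations of their network on different grids
approximate one operator. They also prove that, for Cartesian MRI, a network
with affine, position-independent spatial maps cannot estimate unmeasured
coefficients. In their CT ablation, making either the spatial or the spectral
maps linear costs about 6~dB on the training grid. These findings raise three
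questions about accuracy. How small can the error of an $L$-block network be?
What does a spectral nonlinearity achieve that a linear multiplier cannot?
Which parts of the best network require high-resolution training images?

Universal approximation~\cite{klm} does not distinguish the architectures,
because it places no bound on their size. Exact limits at a fixed number of
iterations are known for Gaussian measurement matrices and independent signal
entries, where approximate message passing (AMP) is optimal among first-order
methods~\cite{cmw,mw} and can be learned by unrolling~\cite{karan}. Orthogonal
and vector AMP~\cite{oamp,vamp,gvamp} treat rotationally invariant matrices.
Their dynamics extend to structured matrices with random signs or
permutations~\cite{dsl,wzf}. Gorini et al.~\cite{gjkp} determine the dynamics
of entrywise polynomial iterations on deterministic delocalized matrices. For
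variable-density MRI, Millard et al.~\cite{vdamp} introduced an AMP algorithm
with a colored noise model and supported that model empirically. These results
do not bound the accuracy of a network that uses the Fourier matrix, exploits
correlations between pixels, and chooses a separate nonlinear map at every
frequency.

We answer the three questions for stationary images and equivariant networks
(Section~\ref{sec:method}). The optimal risk at each depth is given by a
frequency-dependent version of the vector AMP recursion. The form of this
recursion comes from~\cite{oamp,vamp,gvamp,vdamp}. Our contribution is to prove
that no network of bounded complexity improves on it, that one NNO attains it,
and that removing a nonlinearity changes exactly one of its two ingredients
(Section~\ref{sec:theory}). Two examples show how large the resulting gaps can
be (Section~\ref{sec:examples}).

\section{Method}
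\label{sec:method}

\subsection{Images and Measurements}

Let $\Gamma_N=(\Z/N\Z)^d$ have $n=N^d$ pixels, and let
$\widehat f=\mathcal Ff$ be the unitary discrete Fourier transform. We let
$N\to\infty$ at a fixed pixel size, so that $\xi=\kappa/N\in\T^d$ is the
physical frequency. The number of measured modes grows in this limit, whereas
it is fixed in the grid refinement of~\cite{xtl}.

The image is a stationary field $u(x)=\Lambda(w(x+\cdot))$ on $\Z^d$, where $w$
is Gaussian white noise and $\Lambda$ is any square-integrable function. We
assume that $u$ is centered and has a bounded spectral density $S$. This covers
independent pixels with any law of finite variance, and spatially correlated
models such as randomly placed bounded shapes. On $\Gamma_N$ we use periodic
white noise and replace $\Lambda$ by its conditional expectation given the
coordinates with $\|x\|_\infty<N/2$.

The measurements, written as a zero-filled image $y$, are
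\begin{equation}
 \widehat y(\kappa)=M_N(\kappa)\Big(H(\kappa)\big(\widehat u(\kappa)
 +\sigma\widehat e(\kappa)\big)+\omega(\kappa)\Big).
 \label{eq:model}
\end{equation}
Here $e$ is standard Gaussian white noise and $\sigma>0$. The gain $H$ is real
and bounded. The interference $\omega$ is complex and circularly symmetric,
with finite variance. Both are i.i.d.\ over the pairs $\pm\kappa$, subject to
$H(-\kappa)=H(\kappa)$ and $\omega(-\kappa)=\overline{\omega(\kappa)}$. The
fields $w,e,H,\omega$ are independent, and the network observes only $y$.
Standard single-coil MRI is the case $H=1$, $\omega=0$.

The mask $M_N$ is deterministic, even and $\{0,1\}$-valued. For convenience it
vanishes at the at most $2^d$ frequencies with $2\kappa=0$. We assume that it is
\emph{incoherent with density $p$}:
\begin{equation}
 \max_{x\in\Gamma_N}\Big|\frac1n\sum_\kappa
 \big(M_N(\kappa)-p(\kappa/N)\big)e^{2\pi i\kappa\cdot x/N}\Big|\longrightarrow0,
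 \label{eq:mask}
\end{equation}
where $p:\T^d\to[0,1]$ is even and Riemann integrable. Full sampling satisfies
this with $p=1$. By Hoeffding's inequality, so does almost every sequence of
masks obtained by keeping symmetric pairs of points or of Cartesian lines
independently with probability $p$.

\subsection{Spatial--Spectral Networks}

An \emph{$L$-block network} computes multichannel fields
\begin{subequations}
\label{eq:net}
\begin{align}
 h^{\ell}&=\operatorname{Re}\mathcal F^{-1}\Big[\psi^\ell\big(\kappa;
 \widehat y(\kappa),\widehat f^{1}(\kappa),\dots,
 \widehat f^{\ell-1}(\kappa)\big)\Big],\label{eq:spectral}\\
 f^{\ell}(x)&=\phi^\ell\big(h^\ell(x+x^\ell_1),\dots,h^\ell(x+x^\ell_B)\big),
 \label{eq:spatial}
\end{align}
\end{subequations}
for $\ell=1,\dots,L$, and outputs the scalar field $f^L$. The spectral maps are
\emph{equivariant}, meaning that
$\psi^\ell(\kappa;e^{i\theta}z)=e^{i\theta}\psi^\ell(\kappa;z)$ for all real
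$\theta$. The network therefore commutes with translations.

The network has \emph{complexity at most $B$} if each field has at most $B$
channels, all maps $\psi^\ell(\kappa;\cdot)$ and $\phi^\ell$ are $B$-Lipschitz,
and $|\phi^\ell(0)|\le B$. The maps and the offsets $x_i^\ell$ may depend
arbitrarily on $N$ and on $M_N$. No regularity in $\kappa$ is required, so the
number of parameters may grow with $n$.

We consider four classes. The spectral maps are either unrestricted or linear,
and the spatial maps are either unrestricted or affine. For each class, let
\[
 \mathcal R_N(L,B)=\inf\ \frac1n\,\E\|f^L-u\|^2,
\]
where the infimum is over its $L$-block networks of complexity at most $B$.

Gradient and proximal data-consistency updates for the mask $M_N$ are linear
spectral steps. Hence an unrolled network whose priors are position-independent
FNOs, or CNNs with stride one and periodic padding, belongs to the class with
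linear spectral maps. A network of~\cite{xtl} with $K$ stages and $L$ blocks per
stage has the form~\eqref{eq:net} with $K(L+1)$ blocks, provided that its maps
are position-independent and equivariant.

\subsection{The Risk Recursion}

The optimal risk is expressed through one estimation problem in each domain.

\paragraph{Denoising.}
For a bounded even function $a\ge0$ on $\T^d$, write $au$ for $u$ filtered with
frequency response $a$. Let $r=au+g$ on $\Z^d$, where $g$ is an independent
stationary Gaussian field with spectral density $a$. This amounts to observing
$u$ in noise with spectrum $1/a$. Let $D_a$ be the spectral density of
$u-\E[u\mid r]$. For affine spatial maps, we replace the conditional
expectation by the best linear estimate, which gives $D_a=S/(1+aS)$.

\paragraph{Estimation at one frequency.}
For numbers $0\le v\le S$, let $\mathsf z,\mathsf d,\mathsf e$ be independent
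circular complex Gaussians with variances $S-v$, $v$ and $1$. Put
\begin{equation}
 \mathsf y=H(\mathsf z+\mathsf d+\sigma\mathsf e)+\omega,\qquad
 j(S,v)=\sigma^{-2}\,\E\big|\E[\mathsf e\mid\mathsf y,\mathsf z]\big|^2 .
 \label{eq:fisher}
\end{equation}
Here $\mathsf z$ represents the part of a Fourier coefficient that has already
been estimated, and $j$ is the Fisher information of the measurement about the
rest. For linear spectral maps, we replace the conditional expectation by
linear regression on $\mathsf y$ and $\mathsf z$.

Starting from $v_1=S$, define, pointwise in $\xi$,
\begin{equation}
 J_\ell=p\,j(S,v_\ell),\qquad
 a_\ell=\frac{J_\ell}{1-v_\ell J_\ell},\qquad
 v_{\ell+1}=\frac{D_{a_\ell}}{1-a_\ell D_{a_\ell}},
 \label{eq:recursion}
\end{equation}
and set $R_L=\int_{\T^d}D_{a_L}(\xi)\,d\xi$. The proof below shows that the
denominators are positive, that $0\le a_\ell\le\sigma^{-2}$, and that
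$0\le v_\ell\le S$.

\section{Theoretical Analysis}
\label{sec:theory}

We first identify the optimal risk (Section~\ref{sec:optimal}) and then a
network that attains it (Section~\ref{sec:attain}).
Appendix~\ref{app:proofs} contains the proofs.

\subsection{Optimal Risk at a Given Depth}
\label{sec:optimal}

\begin{theorem}
\label{thm:main}
Fix one of the four classes, and define $R_L$ with the corresponding $j$ and
$D$. For every $L\ge1$:
\begin{enumerate}
\item[(a)] $\displaystyle\liminf_{N\to\infty}\mathcal R_N(L,B)\ge R_L$ for
every $B$;
\item[(b)] $\displaystyle\lim_{B\to\infty}\limsup_{N\to\infty}
\mathcal R_N(L,B)=R_L$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
The weights are optimized before $N$ tends to infinity, so part~(a) applies to
every training procedure that respects the complexity bound. Width, skip
connections and weights tabulated over all frequencies cannot improve on $R_L$.
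The reason is that, as far as a spatial step can tell, all features available
after $\ell$ spectral steps reduce to one copy of the image in Gaussian noise
with spectrum $1/a_\ell$. The remaining features are functions of this copy and
of independent noise.

The effect of each nonlinearity can be read from the recursion.

\begin{corollary}
\label{cor:ablation}
\leavevmode
\begin{enumerate}
\item[(a)] With affine spatial maps,
$R_L=\int S\big(1-pS\,j(S,S)\big)\,d\xi$ for every $L$.
\item[(b)] With linear spectral maps, $a_\ell=p/(\tau^2+(1-p)v_\ell)$, where
\[
 \tau^2=\frac{\operatorname{Var}(H)\,S+\sigma^2\E H^2+\E|\omega|^2}{(\E H)^2}
\]
and $\tau=\infty$ if $\E H=0$. Hence $R_L\ge\int D_{1/\tau^2}\,d\xi$ for every
$L$, with equality if $p=1$.
\item[(c)] Let $\omega=0$, and let $H\in\{0,1\}$ have mean $\vartheta$. With
unrestricted spectral maps, $R_L$ equals the optimum with linear spectral maps
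for $H=1$ and a known mask of density $\vartheta p$.
\end{enumerate}
\end{corollary}

Thus depth brings no gain without a spatial nonlinearity. Without a spectral
nonlinearity, any corruption in k-space is as harmful as Gaussian noise of the
same power, however many data-consistency steps are used. With a spectral
nonlinearity, a network can find the missing samples from the data and enforce
data consistency within each block. The case $\vartheta=1$ of~(c) shows when it
is unnecessary: for Gaussian noise and a known mask, linear spectral maps are
optimal.

Part~(b) needs some restriction on position dependence. Two multiplications by
chirps and one unimodular multiplier compute the Fourier
transform~\cite{bluestein}. Spatial maps with arbitrary position dependence
could therefore simulate spectral ones.

\subsection{The Optimal Network and Its Training Resolution}
\label{sec:attain}

Now let both kinds of maps be unrestricted. Let $s_\ell(\xi,\mathsf y,\mathsf z)$
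be $\sigma^{-1}\E[\mathsf e\mid\mathsf y,\mathsf z]$ in~\eqref{eq:fisher} with
parameters $S(\xi)$ and $v_\ell(\xi)$, with the value $0$ at $\mathsf y=0$. The
proof of Theorem~\ref{thm:main} identifies the optimal features. Starting from
$z_1=0$, they are
\begin{equation}
 \widehat r_\ell=a_\ell\widehat z_\ell
 +\frac{s_\ell(\xi,\widehat y,\widehat z_\ell)}{1-v_\ell J_\ell},\qquad
 z_{\ell+1}=\frac{m_\ell-D_{a_\ell}r_\ell}{1-a_\ell D_{a_\ell}},
 \label{eq:optimal}
\end{equation}
where $m_\ell$ is the denoiser $r\mapsto\E[u\mid r]$ for $a=a_\ell$, applied to
$r_\ell$, and functions of $\xi$ act as filters. The output is $m_L$.

Recall that an NNO~\cite{xtl} lifts its input pointwise, applies $L$ blocks
$f\mapsto f+\phi(\operatorname{Re}\mathcal F^{-1}\psi(\xi,\widehat f))$, and
adds a pointwise function of the result to its input. We take its frequency
filter to cover the whole grid.

\begin{theorem}
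\label{thm:nno}
For every $L$ and $\eta>0$, there is an NNO with $L$ blocks, whose maps are GELU
networks with weights independent of $N$, such that
\[
 \limsup_{N\to\infty}\frac1n\,\E\|\mathrm{NNO}(y)-u\|^2\le R_L+\eta
\]
for every mask sequence satisfying~\eqref{eq:mask} with density $p$. This
network is not given the mask and has no separate data-consistency update.
\end{theorem}

\begin{corollary}
\label{cor:resolution}
Suppose that $p$ vanishes outside a symmetric box $\mathcal B\subset\T^d$, and
let $u^\flat=\mathbf 1_{\mathcal B}u$ be the band-limited image. Then $u$ and
$u^\flat$ yield the same $a_1,\dots,a_L$. Replacing $m_\ell$
in~\eqref{eq:optimal} by $\E[u^\flat\mid r_\ell]$ for all $\ell<L$ leaves $r_L$
unchanged, and
\[
 R_L(u)=R_L(u^\flat)+\int_{\T^d\setminus\mathcal B}D_{a_L}\,d\xi .
\]
\end{corollary}

\paragraph{Interpretation.}
The architecture of~\cite{xtl} loses nothing against the larger
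class~\eqref{eq:net}, and one set of weights serves all large fields of view and
all masks of a given density. If the measured band fits on a coarse grid, then
every step except the last denoiser is determined by the law of the coarse
images. High-resolution targets are needed only for that step.

\section{Examples}
\label{sec:examples}

Let the pixels be independent and uniform on $\{-1,1\}$, with $p=1$ and
$\sigma^2=0.01$. The zero estimate has risk $1$. We corrupt a random quarter of
k-space in one of two ways.

\paragraph{Dropouts.}
Here $\omega=0$, and $H=0$ with probability $1/4$ and $H=1$ otherwise.

\paragraph{Spikes.}
Here $H=1$. With probability $1/4$, $\omega$ is circular Gaussian with variance
$A^2$, and otherwise $\omega=0$. The constant $A$ is sufficiently large and does
not depend on $N$.

\begin{table}[h]
\centering
\caption{Bounds on the optimal risk $R_L$, proved in
Appendix~\ref{app:cor}.}
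\label{tab:ablation}
\begin{tabular}{lllcc}
\toprule
Spatial maps & Spectral maps & Blocks & Dropouts & Spikes\\
\midrule
Affine & Unrestricted & any & $>0.25$ & $>0.25$\\
Unrestricted & Linear & any & $>0.1$ & $>0.99$\\
Unrestricted & Unrestricted & $1$ & $>0.1$ & $>0.1$\\
Unrestricted & Unrestricted & $4$ & $<10^{-9}$ & $<10^{-9}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:ablation} shows that accurate reconstruction requires both
nonlinearities and more than one alternation between them. The second row
includes unrolled networks with CNN or FNO priors and any fixed number of
stages. By Theorem~\ref{thm:nno}, a single NNO meets the bound in the last row.

\section{Conclusion}

We have determined the optimal risk of equivariant spatial--spectral networks
at every depth and shown that an NNO attains it. The same recursion gives the
value of each nonlinearity and isolates the step that needs high-resolution
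targets. The results concern population risk, stationary images and single-coil
Fourier measurements, so they do not predict the CT figures reported
in~\cite{xtl}. They give no rate in $N$. The lower bound does not cover
position-dependent maps, non-equivariant spectral maps, or complexity that grows
with $N$.

\section*{LLM Usage Statement}
This paper, including its proofs, was written by a language model (Claude). It
reports no numerical experiments.

\appendix

\section{Proofs for Sections~\ref{sec:theory} and~\ref{sec:examples}}
\label{app:proofs}

\subsection{Setting and Conventions}

We generate all randomness from three independent standard Gaussian white
fields $w,e,w'$ on $\Gamma_N$, called the \emph{seeds}. For suitable Borel
functions $b_1,b_2$, we may take $H=b_1(|\widehat w'|)$ and
$\omega=b_2(|\widehat w'|)\,\widehat w'/|\widehat w'|$. A \emph{field} is a real,
square-integrable random function on $\Gamma_N$ that depends on the seeds in a
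way that commutes with translations. The image, the data and all features
in~\eqref{eq:net} are fields.

Taking the real part in~\eqref{eq:spectral} amounts to replacing $\psi$ by
$\frac12\big(\psi(\kappa;z)+\overline{\psi(-\kappa;\bar z)}\big)$, which belongs
to the same class. We assume this has been done.

\paragraph{Limit spaces.}
Since the weights need not converge, we fix a free ultrafilter $\mathcal U$ on
the integers $N$ and take all limits along it. Let $\cH$ be the Hilbert space of
sequences $f=(f_N)$ of fields with $\sup_N\E f_N(0)^2<\infty$, modulo null
sequences, with inner product
\[
 \langle f,h\rangle=\lim\E f_N(0)h_N(0)
 =\lim\frac1n\sum_\kappa\E\,\widehat f_N(\kappa)\overline{\widehat h_N(\kappa)}.
\]
A sequence of spatial or spectral steps of bounded complexity acts on tuples in
$\cH$ as a Lipschitz map.

We use the ultraproduct of a sequence of probability spaces~\cite{loeb,es}. It is
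a probability space with the following properties. Each $L^2$-bounded sequence
of random variables has a measurable pointwise limit. The joint law of finitely
many such limits is the limit of the joint laws. Each bounded measurable
function is almost everywhere the limit of a uniformly bounded sequence, called
a \emph{lift}.

We apply this construction to the seeds, to the frequencies with the uniform
measure, and to their product. We write $\Xi$ for the limit of the frequency
spaces and $\kappa$ for its points. Each $f\in\cH$ then has a pixel variable
$f(0)=\lim f_N(0)$ and a Fourier variable
$\widehat f=\lim\widehat f_N(\kappa)$. Both define linear contractions from
$\cH$ into $L^2$. We call $f$ \emph{regular in space}, or \emph{in frequency}, if
the corresponding contraction preserves its norm. This is equivalent to uniform
integrability of the squares along $\mathcal U$. In each domain, the regular
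elements form a closed subspace on which the contraction is an isometry. In
particular, a regular element is determined by its limit variable.

\paragraph{Shifts and multipliers.}
The ultraproduct $\Gamma$ of the groups $\Gamma_N$ contains $\Z^d$ and acts on
$\cH$ by shifts. We write $f(x)$ for the pixel variable of the shift of $f$ by
$x\in\Gamma$. The functions $\chi_x=\lim e^{2\pi i\kappa\cdot x_N/N}$ are
orthonormal on $\Xi$. Let $\cK$ be the $\sigma$-algebra they generate. The
variable $\xi=\lim\kappa/N$ is $\cK$-measurable and uniform on $\T^d$.

A \emph{multiplier} is a bounded measurable function $\alpha$ on $\Xi$ with
$\alpha(-\kappa)=\overline{\alpha(\kappa)}$. Through a lift with the same
symmetry, it acts on elements that are regular in frequency. We call a bounded
function $q$ on $\Xi$ \emph{uniform} if $\E[q\mid\cK]=0$. Splitting a multiplier
into $\E[\alpha\mid\cK]$ and a uniform part is a limiting form of arithmetic
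regularity~\cite{green}. We need two facts.

\begin{enumerate}
\item[(F1)] If $q$ is uniform and $q_N$ is a lift, then
$\check q_N(x)=n^{-1}\sum_\kappa q_N(\kappa)e^{2\pi i\kappa\cdot x/N}$ satisfies
$\|\check q_N\|_\infty\to0$. Moreover, $M=\lim M_N$ satisfies
$\E[M\mid\cK]=p(\xi)$.
\item[(F2)] For $f,h$ regular in frequency, put
$S_{f,h}=\E[\widehat f\,\overline{\widehat h}\mid\cK]$ and $S_f=S_{f,f}$. The
closed span $[f]$ of the shifts of $f$ consists of the elements $\alpha f$ with
$\alpha$ $\cK$-measurable, conjugate symmetric and $\E|\alpha|^2S_f<\infty$. We
have $[f]\perp[h]$ if and only if $S_{f,h}=0$. The projection of $f$ onto $[h]$
is $(S_{f,h}/S_h)h$, with $0/0=0$.
\end{enumerate}

For (F1), the maximizers of $|\check q_N|$ define a point $x\in\Gamma$, and
$\E q\chi_x=0$. Condition~\eqref{eq:mask} says that $M-p(\xi)$ is orthogonal to
every $\chi_x$. For (F2), a shift multiplies $\widehat f$ by $\chi_x$, and the
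span of the $\chi_x$ is dense in $L^2$ of every finite measure on $\cK$. We write
$\Pi_V$ for the orthogonal projection onto $V$. For shift-invariant $V$, it
commutes with shifts and hence with $\cK$-measurable multipliers.

\subsection{Two Lemmas}

Let $I_k(T)$ be the multiple Wiener integral of
$T\in(\mathbb C^{3n})^{\otimes k}$ with respect to the seeds. It is
complex-linear in $T$, and $T$ need not be symmetric. The Wick product of
$I_k(T)$ and $I_{k'}(T')$ is $I_{k+k'}(T\otimes T')$. We use the chaos
decomposition, the product formula, and the dimension-free equivalence of all
$L^b$ norms, $2\le b<\infty$, on polynomials of fixed degree~\cite{janson}.

For $A\subset\{1,\dots,k\}$, let $T_A$ be $T$ viewed as a linear map from the
tensor factors in $A$ to those outside $A$. Let $\fl(T)$ be the largest operator
norm of $T_A$ over nonempty proper subsets $A$, with $\fl(T)=0$ if $k=1$. For a
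family $T=(T(x))_x$ indexed by pixels or by frequencies, put
\[
 \tn T=\max_{A\ne\emptyset}\ \sup_{\|v\|=1}
 \Big(\sum_x\|T(x)_Av\|^2\Big)^{1/2}.
\]
Taking $A=\{1,\dots,k\}$ shows that each Euclidean norm $\|T(x)\|$ is at most
$\tn T$. Applying a matrix to the index $x$ increases $\tn T$ by at most the
operator norm of that matrix, as a factor. The first lemma is in the spirit of
the bounds of Mingo and Speicher~\cite{ms}.

\begin{lemma}[Pointwise products]
\label{lem:product}
Let $T(x)=T^1(x)\otimes T^2(x)$, where both factors have order at least one.
Then $\tn T\le\tn{T^1}\,\tn{T^2}$, and for all scalars $c(x)$,
\[
 \fl\Big(\sum_xc(x)T(x)\Big)\le\|c\|_\infty\,\tn{T^1}\,\tn{T^2}.
\]
\end{lemma}

\begin{proof}
Split $A$ into the parts $A_1,A_2$ belonging to the two factors, with
complements $A_1^c,A_2^c$ within those factors. If $A\ne\emptyset$, we may assume
$A_1\ne\emptyset$. Then
\[
 \sum_x\|T(x)_Av\|^2\le\max_x\|T^2(x)\|^2
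 \sum_x\|(T^1(x)_{A_1}\otimes I)v\|^2,
\]
which gives the first bound.

If $A$ is also proper, then after possibly exchanging the factors, both $A_1$ and
$A_2^c$ are nonempty. For unit tensors $v$ on $A$ and $v'$ on $A^c$, the bilinear
pairing satisfies
\[
 v'\cdot T(x)_Av=\big((T^1(x)_{A_1}\otimes I)v\big)\cdot
 \big((I\otimes T^2(x)_{A_2^c})v'\big).
\]
Multiply by $c(x)$, sum over $x$, and apply the Cauchy--Schwarz inequality.
\end{proof}

The second lemma is a form of the contraction criterion for normal convergence
of Nualart, Peccati and Tudor~\cite{np,pt}.

\begin{lemma}[Wick products]
\label{lem:wick}
Let $\zeta_i=I_{k_i}(T_i)$ for $i=1,\dots,m$, with $\|T_i\|\le C$ and
$\fl(T_i)\le\delta$. Let ${:}\zeta_1\cdots\zeta_m{:}$ be the Wick polynomial
formed with the covariances $\E\zeta_i\zeta_{i'}$. Then
\[
 \big\|I_{k_1+\dots+k_m}(T_1\otimes\dots\otimes T_m)
 -{:}\zeta_1\cdots\zeta_m{:}\big\|_{L^2}\le C'\delta,
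\]
where $C'$ depends only on $C$ and the orders. Consequently, each joint moment
of the $\zeta_i$ and their conjugates differs by $O(\delta)$ from that of a
Gaussian vector with the same covariances.
\end{lemma}

\begin{proof}
The product formula writes $\zeta_1\,I(T_2\otimes\dots\otimes T_m)$ as a sum over
partial matchings between the indices of $T_1$ and those of the other tensors.
The empty matching gives $I(T_1\otimes\dots\otimes T_m)$. The matchings that pair
all indices of $T_1$ with all indices of one $T_i$ add up to
$\E[\zeta_1\zeta_i]\,I(\bigotimes_{i'\ne1,i}T_{i'})$.

In any other matching, $T_1$ is joined to some $T_i$ along $t\ge1$ indices, where
$t<k_1$ or $t<k_i$. The contraction of these two tensors has norm at most
$C\delta$. Contracting with each further tensor increases the norm by a factor
of at most $C$. These terms are therefore $O(\delta)$.

The integrals thus satisfy the recursion that defines Wick polynomials, up to
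$O(\delta)$. Induction on $m$, with H\"older's inequality and the equivalence of
norms, proves the bound. Applying it with repeated and conjugated factors shows
that every nonconstant Wick monomial has mean $O(\delta)$. Expanding ordinary
monomials in Wick monomials gives the last claim.
\end{proof}

\subsection{Gaussian Structure in the Two Domains}

We now build a space that contains the features of every network. A related
description, for one domain and a Wigner matrix, appears in~\cite{jp}. Let
$W^\circ$ be the span of the shifts of the seeds. Let $X^\circ$ and $Y^\circ$ be
the smallest real vector spaces of sequences of fields with the following
properties.
\begin{itemize}
\item $X^\circ$ contains the pixelwise Wick products of two or more elements of
$W^\circ+Y^\circ$.
\item $Y^\circ$ contains $qf$ for every uniform multiplier $q$ and every
$f\in W^\circ+X^\circ$.
\item $Y^\circ$ contains $\alpha f$ for every multiplier $\alpha$ and every $f$
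whose coefficient at each frequency is the Wick product of
$\widehat f_1,\dots,\widehat f_{k+1}$ and
$\overline{\widehat h_1},\dots,\overline{\widehat h_k}$ at that frequency. Here
$k\ge1$ and $f_i,h_i\in W^\circ+X^\circ$.
\end{itemize}
The last products define real fields, since they are conjugate symmetric and
have one more plain factor than conjugated ones. All three spaces are
shift-invariant. Let $W,X,Y$ be their closures in $\cH$.

\begin{proposition}
\label{prop:structure}
The spaces $W,X,Y$ are mutually orthogonal. All elements of
$\cH_0=W\oplus X\oplus Y$ are centered and regular in both domains.
\begin{enumerate}
\item[(a)] The variables $f(0)$, $f\in W\oplus Y$, are jointly Gaussian. The map
$f\mapsto f(0)$ sends $\mathbb R\oplus\cH_0$ onto the space of all real
square-integrable functions of these variables.
\item[(b)] Given $\kappa\in\Xi$, the variables $\widehat f$, $f\in W\oplus X$,
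are jointly circular Gaussian with covariances $S_{f,h}$. The map
$f\mapsto\widehat f$ sends the complexification of $\cH_0$ onto the space
$\mathcal E$ of square-integrable functions of $\kappa$ and these variables that
are equivariant under a common rotation of their phases.
\item[(c)] We have $u,y\in\cH_0$, and $\mathbb R\oplus\cH_0$ is preserved by
spatial and spectral steps of bounded complexity. A spectral step acts
separately on the constant and centered parts.
\end{enumerate}
\end{proposition}

\begin{proof}
The seeds have the form $I_1(T(x))$ with $\tn T=1$. The Fourier transform,
multipliers and conjugation preserve boundedness of $\tn\cdot$. By
Lemma~\ref{lem:product}, so do Wick products in either domain. By induction,
every element of $W^\circ+X^\circ+Y^\circ$ is a finite sum of terms
$I_k(T_N(x))$ with $k\ge1$ and $\sup_N\tn{T_N}<\infty$. Its pixels and Fourier
coefficients are therefore centered and uniformly bounded in every $L^b$. This
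gives regularity, which passes to the closure.

\emph{(a)} Consider the value at $x=0$ of a generator of $W^\circ+Y^\circ$. For
$f\in W^\circ$, both $f$ and $qf$ lie in the first chaos, where $\fl=0$. For
$f\in X^\circ$, the value of $qf$ is a sum of pixelwise products with
coefficients $\check q_N(-x)$. For a generator of the third kind, it is a sum of
frequencywise products with coefficients $n^{-1/2}\alpha_N(\kappa)$. By (F1) and
Lemma~\ref{lem:product}, the kernels satisfy $\fl\to0$ in every case.

Lemma~\ref{lem:wick} now shows that the limit variables are jointly Gaussian,
and that the generators of $X^\circ$ are their Wick monomials of degree at least
two. The chaos decomposition proves (a) and gives $X\perp W+Y$.

\emph{(b)} A Fourier coefficient of $f\in X^\circ$ is a sum of pixelwise products
with coefficients of modulus $n^{-1/2}$. Its kernels therefore have
$\fl=O(n^{-1/2})$, uniformly in the frequency. By stationarity,
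$\E\widehat f_N(\kappa)\widehat h_N(\kappa)=0$ unless $2\kappa=0$. We apply
Lemma~\ref{lem:wick} at each frequency and integrate against the lift of any
bounded function on $\Xi$. This shows that, given $\kappa$, the Fourier variables
of $W^\circ+X^\circ$ have the moments, and hence the law, of circular Gaussians.
Their covariances are the bounded functions
$C_{f,h}=\lim\E\widehat f_N(\kappa)\overline{\widehat h_N(\kappa)}$. The
frequencywise Wick products converge to the corresponding conditional Wick
monomials.

We claim that $C_{f,h}$ is $\cK$-measurable. First,
\begin{equation}
 \sup_N\sum_x|\E f_N(x)h_N(0)|<\infty
 \qquad(f,h\in W^\circ+X^\circ).
 \label{eq:l1}
\end{equation}
This is clear for $f,h\in W^\circ$, and the covariance between $W^\circ$ and
$X^\circ$ is zero. For $f,h\in X^\circ$, it suffices to treat
$f_N(x)=I_k(T^1(x)\otimes T^2(x))$ and $h_N(0)=I_k(T^3\otimes T^4)$. If
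$|c(x)|\le1$, then $\sum_xc(x)\E f_N(x)h_N(0)$ is a sum of $k!$ pairings of
$\sum_xc(x)T^1(x)\otimes T^2(x)$ with a permutation of $T^3\otimes T^4$. By
Lemma~\ref{lem:product}, each pairing is at most
$\tn{T^1}\,\tn{T^2}\,\|T^3\|\|T^4\|$ in modulus. This proves~\eqref{eq:l1}.

By Parseval's identity, \eqref{eq:l1} and (F1), we have $\E[qC_{f,h}]=0$ for
every uniform $q$. Hence $C_{f,h}=S_{f,h}$, as claimed. The first assertion of
(b) extends to $W\oplus X$ by $L^2$ limits. The identity $\E[qC_{f,h}]=0$ and the
orthogonality of conditional chaoses also give $Y\perp W+X$.

Conditional Wick monomials with coefficients in $L^\infty(\Xi)$ span a dense set
of square-integrable functions of $\kappa$ and the Gaussian variables. Averaging
over the phase shows that those of bidegree $(k+1,k)$, $k\ge0$, span a dense
subspace of $\mathcal E$. For $k\ge1$ they come from the complexification of
$Y^\circ$. For $k=0$, we split the coefficient into its $\cK$-measurable part and
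its uniform part. The first preserves the complexification of $W\oplus X$ by
(F2), and the second gives an element of the complexification of $Y^\circ$.
Conversely, the Fourier variable of every generator lies in $\mathcal E$. This
proves (b).

\emph{(c)} The output of a spatial step is regular in space because the maps
have linear growth. Its pixel variable is the Lipschitz function $\lim\phi_N$ of
the input variables, so (a) applies. Approximating $\Lambda$ in $L^2$ by
Lipschitz functions of finitely many coordinates shows that $u\in\cH_0$, with
$u(0)=\Lambda((w(x))_{x\in\Z^d})$.

The output of a spectral step on inputs in $\cH_0$ is regular in frequency
because $|\psi_N(\kappa;z)|\le B|z|$. Its Fourier variable is
$\Psi(\kappa;\widehat f)$, where $\Psi(\kappa;z)=\lim\psi_N(\kappa_N;z)$ is
measurable in $\kappa$, and Lipschitz and equivariant in $z$. Thus (b) applies.
The same argument applies to $y$. The Borel functions $b_1,b_2$ commute with the
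limit because the law of $\widehat w'(\kappa)$, $2\kappa\ne0$, does not depend on
$N$, so they can be approximated by continuous functions.

Finally, adding constants to the inputs changes only the frequency $0$. Elements
of $\cH_0$ carry no energy there in the limit, by regularity. By the Lipschitz
bound, the output changes only by a constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof removes independent noise from the features by orthogonalization, as
Montanari and Wu~\cite{mw} do for Gaussian matrices.

\paragraph{Step 1: the attainable features.}
For a shift-invariant subspace $V\subset\cH_0$, let $\mathsf F(V)$ be the closure
of the outputs of spectral steps of the given class on tuples from $V$. Define
$\mathsf S(V)$ in the same way from the centered outputs of spatial steps. Both
are closed shift-invariant subspaces containing $V$, and both operations are
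monotone and idempotent. For affine spatial maps, $\mathsf S(V)=\overline V$.
Otherwise, $\mathsf S(V)$ consists of all centered square-integrable functions of
the pixel variables of $V$. Put
\[
 V_0=0,\qquad U_\ell=\mathsf F([y]+V_{\ell-1}),\qquad V_\ell=\mathsf S(U_\ell).
\]
By Proposition~\ref{prop:structure}(c), the output of any sequence of $L$-block
networks of bounded complexity lies in $\mathbb R\oplus V_L$. Such outputs are
dense in this space, because steps are Lipschitz and finitely many networks can
be run in parallel. We will show that
\begin{equation}
 \|u-\Pi_{V_L}u\|^2=R_L .
 \label{eq:goal}
\end{equation}

\paragraph{Step 2: a decomposition of the features.}
Write $\cH_0=Z\oplus G$, where
\[
 Z=[w]\oplus X,\qquad G=[e]\oplus[w']\oplus Y .
\]
The chaos expansion of $\Lambda$ gives $u\in Z$, and $S_u=S(\xi)$. By
Proposition~\ref{prop:structure}(a), the pixel variables of $G$ are Gaussian and
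independent of those of $[w]$, hence of $u$. Define
\[
 \pi f=\Pi_Gf+\sigma^{-1}S_{f,e}\,u .
\]
This operator is bounded, because $S$ is bounded and
$\|S_{f,e}\|_{L^2}=\|\Pi_{[e]}f\|$. It commutes with shifts, vanishes on $Z$, and
satisfies $f-\pi f\in Z$. Thus $\pi$ is a projection along $Z$, and it maps $G$
isomorphically onto its range $O$, with inverse $\Pi_G$. Each element of $O$ is a
filtered image plus independent Gaussian noise.

Let $Z_\ell=V_{\ell-1}\cap Z$, $O_\ell=U_\ell\cap O$ and $G_\ell=\Pi_GO_\ell$.
These closed spaces increase with $\ell$, and $Z_1=0$. We prove by induction that
\begin{equation}
 U_\ell=\mathsf F([y]+Z_\ell)=Z_\ell+O_\ell,\qquad
 V_\ell=\mathsf S(O_\ell)=O_\ell+Z_{\ell+1}.
 \label{eq:split}
\end{equation}

The first equality is the definition when $\ell=1$. For $\ell>1$, it follows from
$V_{\ell-1}=O_{\ell-1}+Z_\ell$ and
$O_{\ell-1}\subset\mathsf F([y]+Z_{\ell-1})$.

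For the second, put $z_\ell=\Pi_{Z_\ell}u$ and $d_\ell=u-z_\ell$, and let
$h\in U_\ell$. By~\eqref{eq:model} and the first equality, $\widehat h$ is a
function of $\kappa$ and the Fourier variables of
\[
 Q=Z_\ell\oplus[d_\ell+\sigma e]\oplus[w']\subset W\oplus X .
\]
By Proposition~\ref{prop:structure}(b) and (F2), the Fourier variables of
$(W\oplus X)\ominus Q$ are centered and independent of those of $Q$, given
$\kappa$. Hence $\Pi_{W\oplus X}h\in Q$. If $\alpha$ is the coefficient of
$d_\ell+\sigma e$ in this projection, then
\begin{equation}
 \Pi_Zh=z+\alpha d_\ell\quad\text{for some }z\in Z_\ell,\qquad
 \alpha=\sigma^{-1}S_{h,e}.
 \label{eq:regression}
\end{equation}
It follows that $h-\pi h=z-\alpha z_\ell\in Z_\ell$. Therefore $\pi h\in O_\ell$,
which proves the second equality.

The third equality follows from the second, since
$Z_\ell\subset V_{\ell-1}\subset\mathsf S(O_\ell)$ by induction.

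For the fourth, let $f\in V_\ell=\mathsf S(O_\ell)$. Its pixel variable is a
function of those of $[w]\oplus G_\ell$, which are independent of those of
$G\ominus G_\ell$. Hence $\Pi_Gf\in G_\ell$. This gives $\pi f\in O_\ell$ and
$f-\pi f\in Z_{\ell+1}$, completing the proof of~\eqref{eq:split}.

\paragraph{Step 3: the spectral step.}
Assume inductively that $S_{d_\ell}=v_\ell(\xi)$. This holds for $\ell=1$, since
$d_1=u$. Note that $S_{z_\ell}=S-v_\ell$. Put $s=\sigma^{-1}\Pi_{U_\ell}e$. Given
$\kappa$, the Fourier variables of $Z_\ell\ominus[z_\ell]$ are independent of
$(\widehat e,\widehat y,\widehat z_\ell)$. For unrestricted spectral maps we
therefore have
\[
 \widehat s=\sigma^{-1}\E[\widehat e\mid\kappa,\widehat y,\widehat z_\ell].
\]
Indeed, the residual of this conditional expectation is orthogonal to $U_\ell$.
The conditional expectation is equivariant, because the joint law is invariant
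under a common phase rotation. Approximate it in $L^2$ by finite sums
$\sum_i\alpha_i(\kappa)\psi_i(\widehat y,\widehat z_\ell)$, with $\alpha_i$
bounded and $\psi_i$ Lipschitz, and average each $\psi_i$ over the phase. This
shows that it comes from the complexification of $U_\ell$. It is thus the
projection of $e$ onto that space, and this projection is real.

For linear spectral maps, $\sigma\widehat s$ is instead the linear regression of
$\widehat e$ on $(\widehat y,\widehat z_\ell)$ given $\kappa$. In both cases
$\widehat s=0$ where $M=0$, and the conditional law is that
of~\eqref{eq:fisher} where $M=1$. By (F1),
\[
 S_s=\E[M\,j(S,v_\ell)\mid\cK]=J_\ell(\xi).
\]

Apply~\eqref{eq:regression} to $s$. Its coefficient is
$\sigma^{-1}S_{s,e}=S_s=J_\ell$. Its component in $Z_\ell$ is zero, because
$Z_\ell\subset U_\ell$ and $e\perp Z_\ell$. Hence $\Pi_Gs=s-J_\ell d_\ell$. The
projection of $s$ onto $[d_\ell+\sigma e]$ has spectrum
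$J_\ell^2(v_\ell+\sigma^2)\le S_s$. Thus $J_\ell\le(v_\ell+\sigma^2)^{-1}$, so
$1-v_\ell J_\ell$ is bounded away from zero and $a_\ell\le\sigma^{-2}$. Define
\[
 g=\frac{s-J_\ell d_\ell}{1-v_\ell J_\ell}\in G_\ell .
\]
For $h\in U_\ell$ with coefficient $\alpha$ in~\eqref{eq:regression}, we have
$S_{h,s}=\alpha$ and $S_{h,d_\ell}=\alpha v_\ell$. Therefore
$S_{h,g}=\alpha=\sigma^{-1}S_{h,e}$. Since $g,e\in G$ and $G_\ell=\Pi_GU_\ell$,
this says that $g=\sigma^{-1}\Pi_{G_\ell}e$. In particular,
$S_g=\sigma^{-1}S_{g,e}=a_\ell$. The space $G'=G_\ell\ominus[g]$ is orthogonal to
$[e]$, so $\pi$ is the identity on it. We conclude that
\begin{equation}
 O_\ell=[r_\ell]+G',\qquad
 r_\ell:=\pi g=a_\ell u+g=a_\ell z_\ell+\frac{s}{1-v_\ell J_\ell}.
 \label{eq:sufficient}
\end{equation}

\paragraph{Step 4: the spatial step.}
The pixel variables of $G'$ are independent of those of $[w]\oplus[g]$.
By~\eqref{eq:split} and~\eqref{eq:sufficient}, $m_\ell=\Pi_{V_\ell}u$ is
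therefore the conditional expectation of $u$ given $(r_\ell(x))_{x\in\Gamma}$.
For affine spatial maps, it is the best linear estimate from these variables.

Since $a_\ell$ is a function of $\xi$, the covariance $\E\chi_xa_\ell$ of $g$
vanishes for $x\notin\Z^d$. The Gaussian fields $(w,g)$ on different cosets of
$\Z^d$ in $\Gamma$ are thus independent, and so are the fields $(u,r_\ell)$.
Hence $m_\ell$ is the denoiser on $\Z^d$ from Section~\ref{sec:method}, and
$S_{u-m_\ell}=D_{a_\ell}(\xi)$.

It remains to compute $S_{d_{\ell+1}}$. Write $a=a_\ell$ and $D=D_{a_\ell}$.
Comparison with the linear estimate gives $D\le S/(1+aS)$, so $1-aD$ is bounded
away from zero. Put
\[
 \rho=\Pi_{V_\ell}g=r_\ell-am_\ell=g+a(u-m_\ell).
\]
The space $Z_{\ell+1}$ consists of the elements of $V_\ell$ orthogonal to $G$. We
have $G\ominus G_\ell\perp V_\ell$ and $G'\subset V_\ell$, so
\[
 V_\ell=Z_{\ell+1}\oplus[\rho]\oplus G'.
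\]
Since $u\perp G'$, this gives $d_{\ell+1}=(u-m_\ell)+\Pi_{[\rho]}u$. From
$u-m_\ell\perp V_\ell$ we obtain $S_{u-m_\ell,g}=-aD$, and hence
\[
 S_{u,\rho}=aD,\qquad S_\rho=S_{\rho,g}=a(1-aD).
\]
By (F2),
\begin{equation}
 S_{d_{\ell+1}}=D+\frac{aD^2}{1-aD}=\frac{D}{1-aD}=v_{\ell+1}\le S,\qquad
 z_{\ell+1}=\frac{m_\ell-Dr_\ell}{1-aD}.
 \label{eq:next}
\end{equation}
This completes the induction begun in Step~3 and proves~\eqref{eq:goal}.

\paragraph{Step 5: ordinary limits.}
The number $R_L$ does not depend on $\mathcal U$. Applying~\eqref{eq:goal} to a
sequence of near-minimizers gives $\lim_{\mathcal U}\mathcal R_N(L,B)\ge R_L$ for
every $\mathcal U$. This proves (a).

If (b) failed, there would be $\eta>0$ and $N_1<N_2<\cdots$ with
$\mathcal R_{N_B}(L,B)>R_L+\eta$ for every integer $B$. Choose $\mathcal U$
containing $\{N_1,N_2,\dots\}$. Since $\mathcal R_N(L,B)$ is nonincreasing in
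$B$, we would have $\lim_{\mathcal U}\mathcal R_N(L,B)\ge R_L+\eta$ for every
$B$. This contradicts~\eqref{eq:goal} and the density statement of Step~1. \qed

\subsection{Proof of Theorem~\ref{thm:nno}}

Since $\sigma>0$, the event $\mathsf y=0$ in~\eqref{eq:fisher} agrees almost
surely with $\{H=0,\ \omega=0\}$. On this event the conditional mean of
$\mathsf e$ is zero. Hence $\widehat s=s_\ell(\xi,\widehat y,\widehat z_\ell)$ in
Step~3, both where $M=1$ and where $M=0$. Equations~\eqref{eq:sufficient}
and~\eqref{eq:next} then give~\eqref{eq:optimal}.

For each $x\in\Z^d$, the Fourier variable $\chi_x\widehat r_\ell$ of the shifted
field is thus a square-integrable Borel function of
$(\xi,\widehat y,\widehat z_\ell)$. Likewise, $z_{\ell+1}(0)$ and $m_\ell(0)$ are
square-integrable functions of $(r_\ell(x))_{x\in\Z^d}$, and so are $L^2$ limits
of functions of finitely many of these variables. By Steps~3 and~4, these
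functions and the laws of their arguments depend neither on $\mathcal U$ nor on
the mask sequence, once $p$ is fixed.

Networks with one hidden layer and a bounded nonconstant activation are dense in
$L^2$ of any finite measure on a Euclidean space~\cite[Theorem~1]{hornik}. The
difference of two shifted GELUs is such an activation, and GELU networks are
Lipschitz. They also represent linear maps exactly, since
$\mathrm{GELU}(t)-\mathrm{GELU}(-t)=t$.

Let the lifting place $y$ in the first channel and zero in the others. In block
$\ell$, the spectral network reads $(\xi,\widehat y,\widehat z_\ell)$ and
approximates finitely many shifts of $r_\ell$. The spatial network approximates
$z_{\ell+1}$, or $m_L$ in the last block, and adds it to an unused channel. The
final pointwise map returns the channel holding $m_L$ minus the first channel.

Choose these $2L$ approximations from last to first. When an approximation is
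applied to the exact features, its error in the norm
$(n^{-1}\E\|\cdot\|^2)^{1/2}$ is, in the limit, at most its $L^2$ error under the
law above. This follows from regularity and does not require the approximation
to be equivariant. The later maps have already been chosen and are Lipschitz in
this norm, uniformly in $N$. Each error can therefore be made to contribute
arbitrarily little to the output. Summing the contributions gives a risk of at
most $R_L+\eta$ along every $\mathcal U$ and for every mask sequence. \qed

\subsection{Proofs of the Corollaries and Table~\ref{tab:ablation}}
\label{app:cor}

\paragraph{Corollary~\ref{cor:ablation}.}
(a) Substituting $D_a=S/(1+aS)$ in~\eqref{eq:recursion} gives $v_\ell=S$ and
$D_{a_\ell}=S(1-SJ_1)$ for all $\ell$.

(b) The variable $\mathsf y-(\E H)\mathsf z$ is uncorrelated with $\mathsf z$. Its
covariance with $\mathsf e$ is $\sigma\E H$, and its variance is
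$\E H^2(v+\sigma^2)+\operatorname{Var}(H)(S-v)+\E|\omega|^2$. Hence
$j=1/(v+\tau^2)$, which gives the formula for $a_\ell$ and the bound
$a_\ell\le\tau^{-2}$. If $a\le a'$, the observation for $a$ is obtained from the
one for $a'$ by filtering with $a/a'$ and adding independent Gaussian noise with
spectrum $a-a^2/a'$. Thus $\int D_a\ge\int D_{a'}$.

(c) Almost surely, $\mathsf y\ne0$ exactly when $H=1$. On this event
$\E[\mathsf e\mid\mathsf y,\mathsf z]=\sigma(\mathsf y-\mathsf z)/(v+\sigma^2)$,
and otherwise it is zero. So $J_\ell=\vartheta p/(v_\ell+\sigma^2)$, as in (b)
with $H=1$ and density $\vartheta p$. \qed

\paragraph{Corollary~\ref{cor:resolution}.}
Each $a_\ell$ vanishes outside $\mathcal B$, so $a_\ell u=a_\ell u^\flat$.
Conditional expectation given $r_\ell$ commutes with filters. Hence
$\E[u^\flat\mid r_\ell]=\mathbf 1_{\mathcal B}m_\ell$, with error spectrum
$\mathbf 1_{\mathcal B}D_{a_\ell}$. By induction, the two recursions agree on
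$\mathcal B$. Finally, $r_{\ell+1}$ in~\eqref{eq:optimal} depends on
$z_{\ell+1}$ only through $\mathbf 1_{\mathcal B}z_{\ell+1}$. \qed

\paragraph{Table~\ref{tab:ablation}.}
Here $S=1$ and all quantities are constant in $\xi$. The law of a pixel of
$r=au+g$ has density $e^{-a/2}\cosh r$ with respect to $\mathcal N(0,a)$, and
$\E[u\mid r]=\tanh r$. Therefore
$D_a=e^{-a/2}\,\E\operatorname{sech}(\sqrt a\,\gamma)$ for a standard Gaussian
$\gamma$. Since $e^{-t^2/2}\le\operatorname{sech}t\le1$,
\begin{equation}
 (1+a)^{-1/2}e^{-a/2}\le D_a\le e^{-a/2}.
 \label{eq:binary}
\end{equation}

For dropouts and unrestricted spectral maps, Corollary~\ref{cor:ablation}(c)
gives $a_\ell=3/(0.04+v_\ell)$, so $a_1=75/26$. For linear spectral maps,
$\tau^{-2}=75/26$ as well. The first three rows follow from $1/(1+a_1)>0.25$ and
from~\eqref{eq:binary}, which gives $D_{a_1}>0.11$. For the last row,
$v_{\ell+1}\le(e^{a_\ell/2}-a_\ell)^{-1}$, and $e^{a/2}-a$ is positive and
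increasing for $a\ge2$. We obtain successively
\[
 a_1\ge2.88,\qquad a_2\ge3.8,\qquad a_3\ge7.7,\qquad a_4\ge45,
\]
so $R_4\le e^{-22.5}<10^{-9}$.

For spikes and linear spectral maps, $\tau^2=\sigma^2+A^2/4$. The risk therefore
tends to $1$ as $A\to\infty$. For unrestricted spectral maps, revealing whether a
spike occurred gives
\[
 j\le\frac{3}{4(v+\sigma^2)}+\frac1{4A^2}.
\]
Conversely, for every square-integrable function $\varphi$ of
$\mathsf t=\mathsf y-\mathsf z$,
\[
 j\ge2\sigma^{-1}\operatorname{Re}\E[\overline{\mathsf e}\,\varphi]-\E|\varphi|^2 .
\]
Take $\varphi=\mathsf t\,\mathbf 1\{|\mathsf t|\le A^{1/4}\}/(v+\sigma^2)$. Given a
spike, $\E|\varphi|^2\le\sigma^{-4}A^{-1}$. Given no spike, the right-hand side
tends to $1/(v+\sigma^2)$. Hence $j\to3/(4(v+\sigma^2))$ uniformly in
$v\in[0,1]$, which is the value for dropouts. The recursion is continuous, so the
strict inequalities in the first, third and fourth rows persist for all
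sufficiently large $A$. \qed

\end{document}
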